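# When Is Two-Step Conditional Density Estimation Optimal? A Critical Dimension for Additive Location Models under the Noisy Parity Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L^1$ estimation of the conditional density $g(y-m(x))$ from i.i.d. data. The covariate is uniform on $[0,1]^d$ with $d$ fixed, the mean $m$ is additive and $\alpha$-Hölder, and the error density $g$ is $\beta$-Hölder with exponential tails. The two-step estimator, which fits the mean and then smooths the residuals, attains the minimax rate if and only if $\beta\ge\min\{1,(\alpha+1)/(2\alpha)\}$. For smaller $\beta$ there is a critical dimension $d^*=2+\alpha(3-4\beta)$. If $d<d^*$, a polynomial-time spectral estimator improves on the two-step rate by a power of $n$. If $d\ge d^*$, and the noisy parity problem is hard below its conjectured threshold, then no polynomial-time estimator does so, although estimators with unrestricted running time do.

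## 1 Introduction

A conditional density can be estimated by fitting a regression and then estimating the density of the residuals. This paper asks when that procedure can be improved. Its first step makes no use of the shape of the error density, and a rough error density carries much information about the mean. Our main finding is that this information can be present in the data and yet, under a standard complexity conjecture, be out of reach of every polynomial-time algorithm.

The two-step estimator was proposed by Hansen (2004), who analyzed it with one covariate. He suggested that it should improve the rate of convergence when the error density depends on fewer covariates than the mean, and left that case open. Residual-based estimates of the error density have been studied by Efromovich (2005) and Plancade (2009), and minimax theory for conditional densities by Efromovich (2007). Linton and Xiao (2007) and Young, Shah and Samworth (2026) use an estimated error law to improve the constant in the regression risk. Baraud and Birgé (2014) and Sart (2014) obtain rates for composite functions such as $g(y-m(x))$ by selection among a very large number of candidates. For rough $g$ such rates are faster than the two-step rate.

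We take the errors to be independent of $d$ uniformly distributed covariates, the mean to be additive with smoothness $\alpha$, and the error density to have smoothness $\beta$ and exponential tails. The two-step estimator fails to be minimax in $L^1$ exactly when $\beta<\min\{1,(\alpha+1)/(2\alpha)\}$. In that range the outcome is decided by

$$d^*=2+\alpha(3-4\beta).$$

If $d<d^*$, adding a spectral step gives a polynomial-time estimator with a strictly better exponent. If $d\ge d^*$, any polynomial-time estimator with a better exponent would solve the noisy parity problem below its conjectured threshold. For example, let $\alpha=1$ and $\beta=1/2$. The minimax rate is $n^{-1/4}$ and the two-step rate is $n^{-1/6}$, for every $d$. The exponent $1/6$ can be improved in polynomial time with two covariates. Under the conjecture it cannot be improved with three.

Statistical lower bounds by average-case reduction were developed by Berthet and Rigollet (2013), Ma and Wu (2015), and Brennan, Bresler and Huleihel (2018). Barak and Moitra (2016) connected noisy parity with tensor completion. The closest work to ours is Diakonikolas, Gao, Kane, Lafferty and Pensia (2025), who prove a statistical query lower bound for linear regression when the error law has an atom. Like them, we use an error law which looks normal except on a very fine scale. Periodic structure is also the source of hardness in Song, Zadik and Bruna (2021). Both papers let the number of covariates diverge. Here it is fixed, and the lower bound matches the exponent of a standard estimator.

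The main difficulty is that the mean is visible in the data. A reduction must produce responses which are correctly centered at $m$, while $m$ itself encodes a secret that the reduction does not know. It must do this at every point of the cube, including the points where a smooth $m$ passes from one secret value to the next.

The results have several limits. The computational bound is conditional, and concerns exponents only. The gap between the two-step and minimax rates arises only for error densities which are less than Lipschitz smooth. The smoothness indices are treated as known. For $d<d^*$ we bound the best polynomial-time exponent but do not determine it.

Section 2 sets out the model. Sections 3 and 4 give the two-step and minimax rates, by standard methods. Sections 5 and 6 contain the main results, the computational lower bound and the spectral estimator. Section 7 compares the rates. All proofs are in the Appendix.

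## 2 Framework

The observations $(Y_i,X_i)$, $i=1,\dots,n$, are i.i.d. and satisfy

$$Y_i=m(X_i)+e_i,\qquad m(x)=m_1(x_1)+\cdots+m_d(x_d).$$

The covariate $X_i$ is uniform on $[0,1]^d$. The error $e_i$ is independent of $X_i$ and has density $g$. The object of interest is $f(y\mid x)=g(y-m(x))$.

For $s>0$ let $\|\cdot\|_{C^s(I)}$ be the Hölder norm on an interval $I$. It is the sum of the suprema of the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, with exponent $s+1-\lceil s\rceil$, of the last of these. Fix $\alpha,\beta,L>0$. Let $\mathcal M$ be the set of additive functions with $\|m_j\|_{C^\alpha[0,1]}\le L$ for each $j$. Let $\mathcal G$ be the set of densities with mean zero and

$$\|g\|_{C^\beta[z-1,z+1]}\le L\exp(-|z|)\quad\text{for all real } z .$$

We take $L$ large enough that the standard normal density $\phi$ satisfies this bound with $L/2$. Let $\mathcal F$ be the resulting set of conditional densities. The risk of an estimator $\tilde f$ is

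$$R_n(\tilde f)=\sup_{f\in\mathcal F}E\|\tilde f-f\|,\qquad \|\tilde f-f\|=\int\!\!\int|\tilde f(y\mid x)-f(y\mid x)|\,dy\,dx .$$

An estimator is *polynomial-time* if an algorithm computes $\tilde f(y\mid x)$ from the sample, the point $(y,x)$, and possibly a random seed, in time polynomial in $n$. Real numbers are read to polynomially many binary digits. The constants $d,\alpha,\beta,L$ are available to the algorithm, and the polynomial may depend on them.

We write $\bar\alpha=\min\{\alpha,1\}$, $\bar\beta=\min\{\beta,1\}$, and $r_n=n^{-\alpha/(2\alpha+1)}$. The last is the additive regression rate of Stone (1985).

## 3 Two-Step Estimator

Let $n_1=\lfloor n/2\rfloor$. Divide $[0,1]$ into $N_0=\lceil n^{1/(2\alpha+1)}\rceil$ equal intervals. Let $\{\varphi_l\}$ be the orthonormal Legendre basis for the functions which are polynomials of degree less than $\alpha$ on each interval. The first step is the series estimator

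$$\hat m(x)=\frac1{n_1}\sum_{i=1}^{n_1}Y_i\left(\sum_{j=1}^d\sum_l\varphi_l(X_{ij})\varphi_l(x_j)-(d-1)\right).$$

For $i>n_1$ form the residuals $\hat e_i=Y_i-\hat m(X_i)$. Let $K$ be a bounded, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Put $K_b(e)=b^{-1}K(e/b)$ with $b=n^{-1/(2\beta+1)}$. The two-step estimator is

$$\hat f(y\mid x)=\hat g(y-\hat m(x)),\qquad \hat g(e)=\frac1{n-n_1}\sum_{i>n_1}K_b(e-\hat e_i).$$

**Theorem 1** *$R_n(\hat f)\asymp n^{-\rho_2}$, where*

$$\rho_2=\min\left\{\frac{\alpha\bar\beta}{2\alpha+1},\ \frac{\beta}{2\beta+1}\right\}.$$

The second exponent is the one for density estimation from the true errors. The first comes from shifting $g$ by the first-step error, which is of order $r_n$.

## 4 Minimax Rate

**Theorem 2** *With the infimum taken over all estimators, $\inf R_n(\tilde f)\asymp n^{-\rho_*}$, where*

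$$\rho_*=\min\left\{\frac{\alpha\bar\beta}{2\alpha\bar\beta+1},\ \frac{\beta}{2\beta+1}\right\}.$$

*If $g$ is known, the minimax exponent is $\alpha\bar\beta/(2\alpha\bar\beta+1)$.*

Upper bounds of this form appear in Baraud and Birgé (2014) and Sart (2014), and we include the result as a benchmark. Comparing the two theorems, $\rho_2<\rho_*$ if and only if

$$\beta<\min\left\{1,\frac{\alpha+1}{2\alpha}\right\}.\tag{1}$$

Under (1) we have $\rho_2=\alpha\beta/(2\alpha+1)$. Neither $\rho_2$ nor $\rho_*$ depends on $d$.

## 5 Computational Lower Bound

In the noisy parity problem, also called noisy $k$-XOR, we observe $S$ independent equations $(U,W)$. Here $U$ is a uniformly random $k$-subset of $\{1,\dots,M\}$ and $W\in\{-1,1\}$. Under the null hypothesis $W$ is a fair sign independent of $U$. Under the planted hypothesis a secret $\xi$ is first drawn uniformly from $\{-1,1\}^M$, the equations are independent given $\xi$, and

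$$E(W\mid U,\xi)=\delta\prod_{i\in U}\xi_i .$$

**Assumption 1** *Fix any $k\ge3$ and $\varepsilon_0>0$. Consider any sequence of parameters with $M\to\infty$, $S$ bounded by a polynomial in $M$, $0<\delta\le1/2$, and*

$$S\delta^2\le M^{k/2-\varepsilon_0}.$$

*No randomized polynomial-time test has both error probabilities tending to zero along the sequence.*

The threshold $S\delta^2\approx M^{k/2}$ is the generally conjectured one. Bresler and Harbuzova (2026) formulate the conjecture and review the evidence. With constant $\delta$ it belongs to the family of assumptions introduced by Feige (2002) and Alekhnovich (2003), and is supported by the sum-of-squares bounds of Kothari, Mori, O'Donnell and Witmer (2017). We also allow $S\ge M^k$, where subsets repeat and the problem is the discrete form of tensor principal component analysis.

**Theorem 3** *Suppose that Assumption 1 holds, $d\ge2$, and $\beta<1$. Let $\tilde f$ be any polynomial-time estimator.*

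*(a) $n^{\rho}R_n(\tilde f)\to\infty$ for every*

$$\rho>\max\left\{\frac{\alpha\beta}{2\alpha+1},\ \frac{2\alpha\beta}{4\alpha\beta+\alpha+d}\right\}.$$

*(b) If the estimator is also allowed to evaluate the true density $g$, the same holds for every*

$$\rho>\max\left\{\frac{\alpha\beta}{2\alpha+1},\ \frac{2\alpha\beta}{4\alpha\beta+d}\right\}.$$

The maximum in (a) equals its first term exactly when $d\ge d^*$. The maximum in (b) equals its first term exactly when $d\ge d^*+\alpha$. If $d\ge2+3\alpha$, part (a) needs Assumption 1 only for $\delta=1/2$.

The value of $d^*$ can be explained informally. Add to $\phi$ ripples of frequency $T$ and height $T^{-\beta}$, with $T$ slightly larger than $1/r_n$. The first-step error removes them from the residual density. Their phase at $x$ is

$$\exp(iTm(x))=\prod_{j=1}^d\exp(iTm_j(x_j)).$$

Each factor has about $T^{1/\alpha}$ free parameters, and the signs of the ripples supply about $T$ more. The ripples thus form a low-rank array with about $T^{1+d/\alpha}$ entries. The parity threshold compares the signal $nT^{-2\beta}$ with the square root of this number. At $T=1/r_n$ the two are equal when $d=d^*$.

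## 6 Spectral Estimator

Below the critical dimension the low-rank structure can be exploited. Fix a small $\varepsilon>0$ and set $Q=\lceil n^\varepsilon\rceil$ and $K_0=2dQ+1$. Divide $[-2\log n,2\log n]$ into $p_0=\lceil4Q\log n/r_n\rceil$ equal bins. For $j=1,\dots,d$ divide the $j$th covariate axis into $p_j=N_0\lceil Q^{1/\bar\alpha}\rceil$ equal bins. We identify a histogram on this grid with its $p_0\times\cdots\times p_d$ array of coefficients in the orthonormal basis of normalized cell indicators.

Split the pairs $(\hat e_i,X_i)$, $i>n_1$, into three groups of equal size, discarding at most two. Let $\hat A_1,\hat A_2,\hat A_3$ be their histogram density estimates. For an array $A$, let $A^{(j)}$ be the matrix with rows indexed by coordinate $j$ and columns by all other coordinates. For $j=0,\dots,d$ let $\Pi_j$ be the projection onto the eigenvectors belonging to the $2K_0$ largest eigenvalues of

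$$\hat G_j=\tfrac12\left(\hat A_1^{(j)}\hat A_2^{(j)\prime}+\hat A_2^{(j)}\hat A_1^{(j)\prime}\right).$$

If $p_j\le2K_0$, let $\Pi_j$ be the identity. Let $\check F$ be the histogram with coefficients $(\Pi_0\otimes\cdots\otimes\Pi_d)\hat A_3$, with its values truncated to $[0,L]$, and set to zero off the grid. The spectral estimator is

$$\check f(y\mid x)=\check F(y-\hat m(x),x).$$

**Theorem 4** *Suppose that (1) holds and $d<d^*$. For every sufficiently small $\varepsilon>0$, the estimator $\check f$ is polynomial-time and*

$$R_n(\check f)=O\left(n^{-\rho_2-\beta\varepsilon/2}\right).$$

This result does not use Assumption 1. Projection on the eigenvectors of unbiased Gram matrices is borrowed from tensor completion; see Montanari and Sun (2018) and Xia, Yuan and Zhang (2021). The first step is what makes it applicable. Once $\hat m$ is removed, only $O(Q)$ shifts of $g$ can be distinguished at resolution $r_n/Q$, up to logarithms, so the array is close to one of low rank.

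## 7 Rate Comparison

Under (1) we have $d^*>\max\{2-\alpha,\alpha\}\ge1$, so $d\ge d^*$ implies $d\ge2$. The four theorems therefore cover all values of $(\alpha,\beta,d)$.

**Corollary 1** *In the model of Section 2:*

*(a) If (1) fails, the two-step estimator attains the minimax rate.*

*(b) If (1) holds and $d<d^*$, a polynomial-time estimator has a strictly larger exponent than the two-step estimator.*

*(c) If (1) holds and $d\ge d^*$, the minimax exponent is strictly larger than the two-step exponent. Under Assumption 1, no polynomial-time estimator has a larger exponent than the two-step estimator.*

In case (c), the exponent cannot be raised by iterating the two steps, by likelihood-based updates, or by any other refinement which runs in polynomial time. Table 1 gives some values.

**Table 1. Exponents and Critical Dimension**

| $\alpha$ | $\beta$ | Two-step $\rho_2$ | Minimax $\rho_*$ | $d^*$ |
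|---|---|---|---|---|
| 1 | 1/4 | 1/12 | 1/6 | 4 |
| 1 | 1/2 | 1/6 | 1/4 | 3 |
| 1 | 3/4 | 1/4 | 3/10 | 2 |
| 2 | 1/4 | 1/10 | 1/6 | 6 |
| 2 | 1/2 | 1/5 | 1/4 | 4 |
| 2 | 2 | 2/5 | 2/5 | no gap |

Knowledge of the error density does not remove the gap. If $g$ is known, the estimator $g(y-\hat m(x))$ has risk $O(r_n^{\beta})$ for $\beta<1$. Under Assumption 1, Theorem 3(b) shows that this exponent is the best available in polynomial time once $d\ge2+4\alpha(1-\beta)$. By Theorem 2 the minimax exponent is then strictly larger for every $\alpha>0$ and every $\beta<1$.

## 8 Appendix

Positive constants $c$ and $C$ may change from line to line and do not depend on $n$ or $f$. All statements are for sufficiently large $n$. Fix a nonzero $C^\infty$ function $\chi$ with compact support in $(0,1)$ and $0\le\chi\le1$. The definition of $\mathcal G$ gives, for all real $z$,

$$\|g(\cdot-z)-g\|_1+\|g(\cdot-z)-g\|_2\le C|z|^{\bar\beta}.\tag{2}$$

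### 8.1 Two-Step and Minimax Rates

**Lemma 1** *Let $\Delta=m-\hat m$. Then $E\int\Delta^2\le Cr_n^2$. Moreover $\Delta(x)=\sum_j\Delta_j(x_j)$, where with probability $1-O(1/n)$, for all $j$,*

$$\|\Delta_j\|_\infty\le r_n\log n,\qquad|\Delta_j(z)-\Delta_j(z')|\le Cr_n\log n\,(N_0|z-z'|)^{\bar\alpha}$$

*whenever $z$ and $z'$ lie in the same one of the $N_0$ intervals.*

**Proof.** The function $\bar m_j(z)=E(Y_i\mid X_{ij}=z)$ differs from $m_j$ by a constant, and $m=\sum_j\bar m_j-(d-1)EY_i$. Let $\Delta_j$ be the error of the series estimate of $\bar m_j$, with the error of the constant term included in $\Delta_1$.

The bias is uniformly $O(N_0^{-\alpha})$, and each of the $O(N_0)$ coefficients has variance $O(1/n)$. This proves the first claim. For integers $p\ge2$ we have $E|Y_i\varphi_l(X_{ij})|^p\le p!\,C^pN_0^{(p-2)/2}$. By Bernstein's inequality, with probability $1-O(1/n)$ all coefficient errors, and the error of the sample mean, are at most $C(\log n/n)^{1/2}$. At any point a bounded number of basis functions are nonzero, each of size $O(N_0^{1/2})$. This gives the bound on $\|\Delta_j\|_\infty$.

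On one interval, $\Delta_j$ is the Taylor remainder of $m_j$ plus a polynomial of degree less than $\alpha$. The remainder is $O(r_n)$ and has increments $O(r_n(N_0|z-z'|)^{\bar\alpha})$. The polynomial is therefore $O(r_n\log n)$, and by Markov's inequality for polynomials its derivative is $O(N_0r_n\log n)$. ■

**Proof of Theorem 1.** Condition on the first $n_1$ observations. The residuals are i.i.d. with density $\bar g=\int g(\cdot-\Delta(x))dx$. By (2),

$$\|\hat f-f\|\le\|\hat g-\bar g\|_1+C\int|\Delta|^{\bar\beta}.$$

The bias of $\hat g$ satisfies $\|K_b*\bar g-\bar g\|_1\le\|K_b*g-g\|_1\le Cb^\beta$. By the Cauchy-Schwarz inequality,

$$\int\left(\operatorname{var}\hat g(e)\right)^{1/2}de\le C\left(\int(1+e^2)\operatorname{var}\hat g(e)\,de\right)^{1/2}\le C\left(\frac{1+\int\Delta^2}{nb}\right)^{1/2}.$$

Lemma 1 and Jensen's inequality give the upper bound.

If (1) fails, the lower bound follows from Theorem 2, which is proved independently below. Suppose that (1) holds, and take

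$$g(e)\propto\phi(e)\Big(1+c\sum_{j\ge0}2^{-j\beta}\cos(2^je)\Big).$$

The Weierstrass series is $\beta$-Hölder, so $g\in\mathcal G$ for small $c$. The characteristic function of $g$ is a sum of positive terms. It is bounded away from zero on $[0,1]$, and at $2^j$ it is at least a constant times $2^{-j\beta}$. For each $z\ne0$ one of these frequencies lies in $[1/|z|,2/|z|]$. Evaluating the Fourier transform of $g(\cdot-z)-g$ there gives $\|g(\cdot-z)-g\|_1\ge c\min\{|z|^\beta,1\}$. By the triangle inequality,

$$\|\hat f-f\|=\int\|\hat g-g(\cdot-\Delta(x))\|_1dx\ge c\int\!\!\int\min\{|\Delta(x)-\Delta(x')|^\beta,1\}\,dx\,dx'.$$

Take $m(x)=cN_0^{-\alpha}\sum_{v=0}^{N_0-1}\chi(N_0x_1-v)$. As a function of $x_1$ on one interval, $\Delta(x)-\Delta(x')$ is $m$ minus a polynomial of degree less than $\alpha$. The infimum of $\int_0^1\min\{|\chi-P|^\beta,1\}$ over such polynomials $P$ is positive, because a finite-dimensional space is closed under convergence in measure. Hence the last display is at least $cN_0^{-\alpha\beta}\asymp n^{-\rho_2}$. ■

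**Proof of Theorem 2.** A class of densities with an $L^1$ $\epsilon$-net of size $\mathcal N$ admits an estimator with risk at most $C(\epsilon+(\log(2\mathcal N)/n)^{1/2})$. See Yatracos (1985) or Devroye and Lugosi (2001, Chapter 7). We also use the classical bound $C(L/\epsilon)^{1/s}$ for the sup-norm entropy of a $C^s$ ball of radius $L$ on a unit interval.

Covering $\mathcal G$ on each $[j,j+1]$ to precision $\epsilon\exp(-|j|/2)$ shows that its $L^1$ entropy is $O(\epsilon^{-1/\beta})$. By (2), the entropy of $\mathcal F$ is $O(\epsilon^{-1/(\alpha\bar\beta)}+\epsilon^{-1/\beta})$. If $g$ is known the second term is absent. Optimizing over $\epsilon$ gives the upper bounds.

For the lower bounds we use Assouad's lemma (Tsybakov, 2009, Section 2.7) in the following form. Suppose that each coordinate of a hypercube of densities changes the density only on its own set, that these sets are disjoint, and that neighbors have squared Hellinger distance $O(1/n)$. Then the minimax risk is at least a constant times the sum, over coordinates, of the $L^1$ distances between neighbors.

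First take $m=0$ and

$$g(e)=\phi(e)+cT^{-\beta}\sum_{w=0}^{T-1}\pm\chi''(Te-w),\qquad T=\lceil n^{1/(2\beta+1)}\rceil .$$

Neighbors have squared Hellinger distance $O(T^{-2\beta-1})$ and $L^1$ distance of order $T^{-\beta-1}$. This gives the bound $cn^{-\beta/(2\beta+1)}$.

Next let $T=\lceil n^{\alpha/(2\alpha\bar\beta+1)}\rceil$ and $N=\lceil T^{1/\alpha}\rceil$. If $\beta\ge1$ take $g=\phi$. Otherwise take $g$ as in the last display, with this $T$ and all signs positive. Then $\|g'\|_1\asymp T^{1-\bar\beta}$, $\|g''\|_1\le CT^{2-\bar\beta}$, and the Fisher information for location is $O(T^{2-2\bar\beta})$. Let

$$m(x)=c'T^{-1}\sum_{v=0}^{N-1}\omega_v\chi(Nx_1-v),\qquad\omega_v\in\{0,1\},$$

with $c'$ small. Neighbors have squared Hellinger distance $O(T^{-2\bar\beta}/N)=O(1/n)$ and $L^1$ distance of order $T^{-\bar\beta}/N$. This gives the bound $cT^{-\bar\beta}$, with $g$ known. ■

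### 8.2 Computational Lower Bound

We give the construction for Theorem 3(a). The changes for part (b) are listed at the end.

Let $t_0=\max\{\alpha/(2\alpha+1),\,2\alpha/(4\alpha\beta+\alpha+d)\}$. The hypotheses imply $t_0<\min\{\rho/\beta,\alpha,1/(2\beta)\}$. Choose $t$ strictly between these two numbers. Then choose $\varepsilon>0$ so small that

$$(t-2\varepsilon)\left(2+\frac1\alpha\right)>1,\qquad1-2\beta t<(t-3\varepsilon)\frac{d+\alpha}{2\alpha},\qquad\beta t+\varepsilon<\min\left\{\rho,t,\frac12\right\}.\tag{3}$$

Define the constants

$$q=\lceil2/\varepsilon\rceil,\qquad D=4^q,\qquad\ell=D/2,\qquad\ell_0=\lfloor\alpha\ell\rfloor,\qquad k=d\ell+\ell_0,$$

and the sequences

$$T=n^t,\quad\tau=\frac{\pi}{2T},\quad\sigma=\frac{n^\varepsilon}{T},\quad N=\lfloor n^{(t-2\varepsilon)/\alpha}\rfloor,\quad M_0=\lfloor N^{1/\ell}\rfloor,\quad J=M_0^{\ell_0}.$$

Then $N\le n^{1-c}$, $M_0\le n^\varepsilon$, and $cTn^{-3\varepsilon}\le J\le Tn^{-2\varepsilon}$. The parity problem has parameters

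$$M=(dD+\ell_0)M_0,\qquad S=\lceil n^{1+\varepsilon}\rceil,\qquad\delta=n^{-\beta t-\varepsilon}.$$

We have $\binom Mk\asymp M^k\asymp N^dJ\ge cn^{(t-3\varepsilon)(d+\alpha)/\alpha}$ and $S\delta^2\le n^{1-2\beta t}$. By the second inequality in (3), these parameters are covered by Assumption 1.

Let $\mathcal A$ denote convolution with the law of $\tau$ times a sum of $q$ independent fair signs. Let $\phi_*$ be the $N(0,1/2)$ density. Define $y^*=y+\pi/T$ if $\lfloor Ty/\pi\rfloor$ is even, and $y^*=y-\pi/T$ otherwise. The map $y\mapsto y^*$ is a measure-preserving involution.

We first construct the error densities. For $w=0,\dots,J-1$ let $\chi_w(e)=\chi(Je-w)$ and

$$\psi_w(e)=-\frac{\left(\chi_w(e)\cos Te\right)''}{T^2\phi(e)}.$$

These functions have disjoint supports and are bounded by a constant $C_0$. For $\eta\in\{-1,1\}^J$ put

$$g_\eta=\phi\cdot\Big(1+a\sum_w\eta_w\psi_w\Big),\qquad a=\frac{\delta}{3C_0(D-1)^d}.$$

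By the last inequality in (3), each of $n^{-\rho}$, $1/T$ and $n^{-1/2}$ is $o(a)$.

**Lemma 2** *There is a constant $c_1>0$ such that for all $\eta$, all $w$, and all real $z$:*

*(i) $g_\eta\in\mathcal G$.*

*(ii) $\|\mathcal A\psi_w\|_\infty\le Cn^{-2}$ and $J\left|\int\phi_*(e-z)\psi_w(e)de\right|\le Cn^{-2}$.*

*(iii) $\int|\phi(y-z)-\phi(y^*-z)|dy\le C/T$ and $\int|g_\eta(y-z)-g_\eta(y^*-z)|dy\ge c_1a$.*

**Proof.** The difference $g_\eta-\phi$ is the second derivative of a function supported in $(0,1)$, so its integral and first moment vanish. It is $O(a)$ and has Lipschitz constant $O(aT)$. Its $C^\beta$ norm is thus $O(aT^\beta)=o(1)$, which proves (i).

For (ii), write $\psi_w(e)=\operatorname{Re}\{A_w(e)\exp(iTe)\}$ with

$$A_w=\left(\chi_w-2iT^{-1}\chi_w'-T^{-2}\chi_w''\right)/\phi .$$

The function $A_w$ is supported in an interval of length $1/J$, and its derivative of order $s\le q$ is $O(J^s)$. Since $T\tau=\pi/2$, averaging over the shifts $\pm\tau$ replaces $A_w(e)$ by $\frac i2\{A_w(e+\tau)-A_w(e-\tau)\}$. Doing this $q$ times gives $\|\mathcal A\psi_w\|_\infty\le C(J/T)^q\le Cn^{-2}$. Integrating by parts $q$ times bounds the integral in (ii) by $C(J/T)^q/J$.

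The first bound in (iii) holds because $|y^*-y|=\pi/T$ and $\phi'$ is integrable. For the second, let $h=\sum_w\eta_w\chi_w$, which has Lipschitz constant $O(J)$. With $e=y-z$,

$$(g_\eta-\phi)(y-z)-(g_\eta-\phi)(y^*-z)=2ah(e)\cos Te+O(aJ/T),$$

and the remainder vanishes unless $e\in[-1,2]$. Also $\int|h(e)\cos Te|de\ge\int|h(e)|\cos^2(Te)\,de\to\frac12\int\chi$. Since $1/T=o(a)$, the bound follows. ■

The next lemma lets us hide a few unknown signs inside a normal variable. The idea is related to noise flooding in lattice cryptography.

**Lemma 3** *Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. There is a density $\nu$, which can be sampled in polynomial time, with $\|\mathcal A\nu-\phi_\sigma\|_1\le Cn^{-2}$.*

**Proof.** Let $\nu_0=\sum_{s=0}^{q-1}(I-\mathcal A)^s\phi_\sigma$, so that $\mathcal A\nu_0=\phi_\sigma-(I-\mathcal A)^q\phi_\sigma$. We have $\|(I-\mathcal A)F\|_1\le q\tau\|F'\|_1$, and $\mathcal A$ commutes with differentiation. Hence $\|\mathcal A\nu_0-\phi_\sigma\|_1\le C(\tau/\sigma)^q\le Cn^{-2}$.

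The function $\nu_0$ is a linear combination of translates of $\phi_\sigma$ by $O(\tau)$, with fixed coefficients summing to one. Therefore $\nu_0/\phi_\sigma\to1$ uniformly on $[-\sigma\log n,\sigma\log n]$, and the integral of $|\nu_0|$ outside this interval is $O(n^{-2})$. Let $\nu$ be the normalized restriction of $\nu_0$ to the interval. It can be sampled by rejection from $\phi_\sigma$. ■

We next construct the mean functions. Fix a $C^\infty$ function $B$ with $0\le B\le1$, support in $(-1,1)$, and $B=1$ on $[-1/2,1/2]$. For $\theta=(\theta_{jv})$ let

$$m_\theta(x)=\sum_{j=1}^d\sum_{v=0}^N\theta_{jv}B(Nx_j-v).$$

For $x\in[0,1)^d$ put $v_j=\lfloor Nx_j\rfloor$. In coordinate $j$ only the terms $v_j$ and $v_j+1$ can be nonzero, and in at least one of them the factor $B$ equals one.

Each coefficient $\theta_{jv}$ will carry $q$ signs $\zeta_{jv1},\dots,\zeta_{jvq}$ built from the secret $\xi$. We need every nontrivial product of the signs of two adjacent coefficients to involve exactly $\ell$ entries of $\xi$. The following code achieves this.

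Take a cyclic de Bruijn sequence of order two over the alphabet $\{0,1\}^q$. This is an Euler circuit of the complete directed graph with loops on that alphabet. Cut it between its two consecutive zeros. The result is a word $\omega_0,\dots,\omega_{D-1}$ with $\omega_0=\omega_{D-1}=0$, in which the pairs $(\omega_r,\omega_{r+1})$, $0\le r\le D-2$, list each nonzero element of $\{0,1\}^{2q}$ exactly once.

Divide the $M$ indices of $\xi$ into blocks of size $M_0$. There is one block for each pair consisting of a coordinate $j$ and a residue modulo $D$, and there are $\ell_0$ further blocks. For $-D<v\le N$ draw $u_j(v)$ independently and uniformly from the block $(j,v\bmod D)$. Draw independent fair signs $\mu_{jvs}$, and set

$$\zeta_{jvs}=\mu_{jvs}\prod_{r=0}^{D-1}\xi_{u_j(v-r)}^{\omega_{rs}},\qquad0\le v\le N,\quad1\le s\le q,$$

where $\omega_{rs}$ is entry $s$ of $\omega_r$. Given $(\xi,u)$, the $\zeta_{jvs}$ are independent fair signs. The base-$M_0$ digits of $w\in\{0,\dots,J-1\}$ select one index from each of the last $\ell_0$ blocks. Let $\eta_w$ be the product of the corresponding entries of $\xi$.

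For $\gamma=(\gamma_1,\dots,\gamma_d)$ with $\gamma_j=(\gamma_j',\gamma_j'')\in\{0,1\}^{2q}$, write

$$\zeta^\gamma(x)=\prod_{j=1}^d\prod_{s=1}^q\zeta_{j,v_j,s}^{\gamma'_{js}}\,\zeta_{j,v_j+1,s}^{\gamma''_{js}},$$

and define $\mu^\gamma(x)$ in the same way. Let $\Gamma$ be the set of $\gamma$ with every $\gamma_j\ne0$. It has $(D-1)^d$ elements.

**Lemma 4** *For $\gamma\in\Gamma$ there is a $k$-subset $U(x,\gamma,w)$, computable from $u$, such that*

$$\eta_w\zeta^\gamma(x)=\mu^\gamma(x)\prod_{i\in U(x,\gamma,w)}\xi_i.\tag{4}$$

*Let $P_u$ be the law of this subset, given $u$, when $(x,\gamma,w)$ is uniform on $[0,1)^d\times\Gamma\times\{0,\dots,J-1\}$. With probability tending to one over $u$,*

$$\binom Mk\max_UP_u(U)\le n^{\varepsilon/2}.\tag{5}$$

**Proof.** Apart from the signs $\mu$, the $j$th factor of $\zeta^\gamma(x)$ is

$$\prod_{r=0}^{D-2}\xi_{u_j(v_j-r)}^{\langle\gamma_j',\omega_r\rangle+\langle\gamma_j'',\omega_{r+1}\rangle}.$$

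A nonzero linear form modulo two equals one on exactly half of $\{0,1\}^{2q}$, and vanishes at zero. So the exponent is odd for exactly $\ell$ values of $r$. The corresponding indices lie in different blocks, and form an $\ell$-set $U_j(v_j,\gamma_j)$. These $d$ sets and the $\ell_0$ indices in $\eta_w$ are disjoint. Their union satisfies (4).

Fix $j$, $\gamma_j$, an $\ell$-set $U_0$, and a residue class modulo $D$. As $v$ runs through this class the sets $U_j(v,\gamma_j)$ are independent. Each equals $U_0$ with probability at most $M_0^{-\ell}\le C/N$. The probability of $s$ or more matches is at most $C^s/s!$, which for $s=\lceil\log n\rceil$ is smaller than any power of $1/n$.

There are polynomially many choices of the objects just fixed. Hence, with probability tending to one, for each $j$ and $\gamma_j$ no set occurs for more than $D\log n$ values of $v$. A set $U$ determines $w$ and each of its parts $U_j$. Therefore $P_u(U)\le(D\log n/N)^d/J$, which implies (5). ■

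**Lemma 5** *There is a randomized polynomial-time map from $S$ parity equations to $2n$ pairs $(Y_i,X_i)$ with the following property. If the equations are planted with secret $\xi$, the output is within $o(1)$ in total variation, uniformly in $\xi$, of the following law: draw $\theta\sim N(0,2\sigma^2I)$, and then draw $2n$ i.i.d. observations with uniform covariates and conditional density $g_\eta(y-m_\theta(x))$. Under the null hypothesis the same holds with $\phi$ in place of $g_\eta$.*

**Proof.** The map has four stages. None of them uses $\xi$.

*Stage 1: the known part of the mean.* Draw $u$ and $\mu$. Draw independent variables $H_{jv}\sim N(0,4\sigma^2)$ and $V_{jv}\sim\nu$, and put $m_0=m_{H/2+V}$. For the analysis only, define

$$\theta_{jv}=\tfrac12H_{jv}+V_{jv}+\tau\sum_{s=1}^q\zeta_{jvs}.$$

Under the null hypothesis use an arbitrary fixed $\xi$ in this definition.

Given $m_0$, $x$ and $y$, the number $\psi_w(y-m_\theta(x))$ is a known function of $2dq$ of the signs $\zeta$. Expand it in monomials:

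$$\psi_w(y-m_\theta(x))=\sum_\gamma\Psi_{w\gamma}(x,y)\,\zeta^\gamma(x).\tag{6}$$

The coefficient $\Psi_{w\gamma}$ is the average, over all values of these signs, of the left side times the monomial. It can be computed from $m_0$, and $|\Psi_{w\gamma}|\le C_0$. Since $|m_\theta-m_0|\le2dq\tau\le1/J$, it vanishes unless $y$ lies in

$$I_w(x)=m_0(x)+\left[\frac{w-1}{J},\frac{w+2}{J}\right).$$

Suppose that $\gamma_j=0$ for some $j$. Then the average includes an unweighted average over the $q$ signs of a coefficient whose factor $B$ equals one at $x_j$. That average applies $\mathcal A$ to $\psi_w$. By Lemma 2(ii),

$$|\Psi_{w\gamma}|\le Cn^{-2}\quad\text{for }\gamma\notin\Gamma.\tag{7}$$

*Stage 2: the covariates.* If (5) fails, stop with an arbitrary output. Otherwise accept each equation $(U,W)$ independently with probability $n^{-\varepsilon/2}\binom MkP_u(U)$. The overall acceptance probability is $n^{-\varepsilon/2}$, so at least $2n$ equations are accepted with probability tending to one. If fewer are accepted, stop. At a cost of $o(1)$ we may analyze the map as if the supply of equations were unlimited.

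For the $i$th accepted equation $(U,W)$, $i\le2n$, draw $(X_i,\gamma^i,w_i)$ from the uniform law conditioned on $U(X_i,\gamma^i,w_i)=U$. This can be done by listing the polynomially many values of $(v_1,\dots,v_d,\gamma,w)$. Put $Z_i=\mu^{\gamma^i}(X_i)W$.

An accepted subset has law $P_u$. Hence, given $\xi$ and the draws of Stage 1, the quadruples $(X_i,\gamma^i,w_i,Z_i)$ are i.i.d. and $(X_i,\gamma^i,w_i)$ is uniform. In the planted case (4) gives

$$E(Z_i\mid X_i,\gamma^i,w_i)=\delta\,\eta_{w_i}\zeta^{\gamma^i}(X_i).\tag{8}$$

Under the null hypothesis this expectation is zero.

*Stage 3: normal responses.* Let $\Phi$ be the $2n\times d(N+1)$ matrix with entries $B(NX_{ij}-v)$. Its row sums are at most $2d$. By a binomial tail bound its column sums are all at most $8n/N$, with probability tending to one. On this event $\|\Phi\|^2\le16dn/N$, and the first inequality in (3) gives $\sigma^2\|\Phi\|^2\to0$. Off this event, stop. On it, draw

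$$Y^0\sim N\left(\Phi H,\ \tfrac12I-2\sigma^2\Phi\Phi'\right).$$

*Stage 4: the ripples.* For observation $i$ write $\kappa(y)=\phi_*(y-Y_i^0)$. Let $h_w$ be one third of the indicator of $I_w(X_i)$, and let $\lambda_w=\int\kappa h_w$. Then $\sum_wh_w\le1$ and $J\lambda_w\le\pi^{-1/2}<1$. Define

$$p(y)=J\kappa(y)\left[h_{w_i}(y)+\frac{Z_i\Psi_{w_i\gamma^i}(X_i,y)}{3C_0}\right]+\frac{1-J\lambda_{w_i}}{1-\sum_w\lambda_w}\,\kappa(y)\Big[1-\sum_wh_w(y)\Big].$$

This function is nonnegative. Since $\Psi_{w\gamma}(X_i,\cdot)$ is a signed average of translates of $\psi_w$, Lemma 2(ii) gives $\int p=1+O(n^{-2})$. Draw $Y_i$ from $p/\int p$, independently over $i$. As $p\le CJ\kappa$, rejection sampling takes polynomial time.

*The law of the output.* Fix $\xi$, and fix $u$ satisfying (5). Condition also on $(\mu,H,V)$, on all the $X_i$, and on $Y^0$. The triples $(\gamma^i,w_i,Z_i)$ remain independent with the laws found in Stage 2, so the $Y_i$ are independent. In the planted case, by (8), the expectation of $p(y)$ over the $i$th triple is

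$$\kappa(y)\Big[1+a\sum_w\eta_w\sum_{\gamma\in\Gamma}\Psi_{w\gamma}(X_i,y)\zeta^\gamma(X_i)\Big].$$

At each $y$ at most three values of $w$ contribute. By (6) and (7), the conditional density of $Y_i$ is therefore within $O(n^{-2})$ in $L^1$ of

$$\phi_*(y-Y_i^0)\Big[1+a\sum_w\eta_w\psi_w(y-m_\theta(X_i))\Big].\tag{9}$$

The joint conditional density is within $O(1/n)$ in $L^1$ of the product of these functions. This product depends on $(\mu,H,V)$ only through $\theta$.

It remains to find the law of $(\theta,Y^0)$ given the covariates. The covariates are independent of $(\mu,H,V)$. The coordinates of $\theta-H/2$ are i.i.d. with density $\mathcal A\nu$, and are independent of $H$. By Lemma 3 we may replace their law by $N(0,\sigma^2)$, at a total cost of $O(N/n^2)$. After this replacement, $\theta$ and $H-\theta$ are independent $N(0,2\sigma^2I)$ vectors. Stage 3 then gives

$$Y^0\mid\theta,X\sim N\left(\Phi\theta,\tfrac12I\right),\qquad(\Phi\theta)_i=m_\theta(X_i).$$

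Since $\phi_**\phi_*=\phi$, integrating the product of the functions (9) over $Y^0$ yields $\prod_ig_\eta(y_i-m_\theta(X_i))$. Under the null hypothesis the same calculation holds with $a$ replaced by zero.

We have described the map in exact arithmetic. The functions $\chi$ and $B$ can be chosen computable to any precision in polynomial time. Every continuous draw is uniform, normal with a well-conditioned covariance matrix, or obtained by rejection with an explicit ratio. The conditional densities of the outputs are bounded by a polynomial in $n$. Working with sufficiently many, but polynomially many, digits and rejection trials therefore changes the digits read by a given polynomial-time estimator with probability $o(1)$. ■

**Proof of Theorem 3.** Suppose that a polynomial-time estimator satisfies $R_n(\tilde f)\le Cn^{-\rho}$ for infinitely many $n$. We construct a test for the parity problem along this sequence. The value of $n$ can be read from $S$.

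Apply Lemma 5 and compute $\tilde f$ from the first $n$ pairs. Define

$$s(x,y)=\operatorname{sgn}\left(\tilde f(y\mid x)-\tilde f(y^*\mid x)\right),\qquad\bar s=\frac1n\sum_{i=n+1}^{2n}s(X_i,Y_i),$$

with $\operatorname{sgn}0=0$. Declare the equations planted if $\bar s>c_1a/8$.

By Lemma 5 we may assume that the data have exactly the laws stated there. Let $f$ be their conditional density given $(\theta,\xi)$, and let a star denote composition with $y\mapsto y^*$. Since $s^*=-s$, the mean of $\bar s$ given $f$ and $\tilde f$ is

$$\frac12\int\!\!\int s\,(f-f^*)\,dy\,dx.$$

Its conditional variance is at most $1/n=o(a^2)$.

Under the null hypothesis, Lemma 2(iii) bounds this mean by $C/T=o(a)$. The test is then correct with probability tending to one.

In the planted case $g_\eta\in\mathcal G$. Each component of $m_\theta$ has $C^\alpha$ norm at most $CN^\alpha\max|\theta_{jv}|=O_p(n^{-\varepsilon}\log n)$. So $f\in\mathcal F$ with probability tending to one. Since $n^{-\rho}=o(a)$, Markov's inequality gives $\|\tilde f-f\|\le c_1a/8$ with probability tending to one. On this event, by Lemma 2(iii),

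$$\int\!\!\int s\,(f-f^*)\ge\|\tilde f-\tilde f^*\|-2\|\tilde f-f\|\ge\|f-f^*\|-4\|\tilde f-f\|\ge\frac{c_1a}2 .$$

The conditional mean of $\bar s$ is thus at least $c_1a/4$, and the test is again correct with probability tending to one. This contradicts Assumption 1 and proves (a).

If $d\ge2+3\alpha$ then $t(d+\alpha)/(2\alpha)>1$. For small $\varepsilon$ this gives $S\le M^{k/2-\varepsilon_0}$ for some $\varepsilon_0>0$. The bias of the equations can be lowered from $1/2$ to $\delta$ by flipping labels at random. So in this case only the version of Assumption 1 with bias $1/2$ is needed.

For (b), replace $d+\alpha$ by $d$ in the definition of $t_0$ and in (3). Keep $J$ as before, delete the last $\ell_0$ blocks, and set every $\eta_w=1$. Now $k=d\ell$ and $\binom Mk\asymp N^d$. The set $U$ no longer depends on $w$, and the bound in Lemma 4 becomes $P_u(U)\le(D\log n/N)^d$, so (5) still holds. The density $g_\eta$ is now an explicit function which the test can supply to the estimator. The rest of the proof is unchanged. In particular, the argument under the null hypothesis did not require $\tilde f$ to be accurate. ■

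### 8.3 Spectral Estimator

We return to the notation of Section 6. Here $\lesssim$ denotes an inequality up to a constant and a fixed power of $\log n$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Let $P=p_0p_1\cdots p_d$.

The conditions $\beta<1$, $\beta<(\alpha+1)/(2\alpha)$ and $d<d^*$ state, respectively, that $N_0$, $r_n^{-1}$ and $(N_0^d/r_n)^{1/2}$ are smaller than $nr_n^{2\beta}$ by a power of $n$. Hence for small $\varepsilon$,

$$\frac{Q\left(\max_jp_j+P^{1/2}\right)+Q^{d+1}}{n}\le\left(\frac{r_n}{Q}\right)^{2\beta}.\tag{10}$$

In particular $p_j\le n$ and $P\le n^2$, so the estimator is polynomial-time.

Condition on the first $n_1$ observations. The pairs $(\hat e_i,X_i)$ are then i.i.d. with density $F(e,x)=g(e-\Delta(x))\le L$. Let $A$ be the coefficient array of the projection of $F$ on the histograms. Each of $\hat A_1,\hat A_2,\hat A_3$ has mean $A$.

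**Lemma 6** *Suppose that (10) holds, and that $A^{(j)}$ is within $\epsilon$ in Frobenius norm of a matrix of rank at most $K_0$. Then with probability $1-O(1/n)$,*

$$\|(I-\Pi_j)A^{(j)}\|_F^2\lesssim\epsilon^2+K_0\,\frac{p_j+P^{1/2}}{n}.$$

**Proof.** Drop the index $j$, so that $A$ is a $p\times p'$ matrix with $pp'=P$. We may assume $p>2K_0$. Let $Z_s=\hat A_s-A$ and $\vartheta=(p+P^{1/2})/n$. By (10), $\vartheta\le1$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) states that for independent centered $k_1\times k_2$ matrices $W_i$ with $\|W_i\|\le R$,

$$\Pr\left(\Big\|\sum W_i\Big\|\ge z\right)\le(k_1+k_2)\exp\left(-\frac{z^2}{2v+2Rz/3}\right),$$

where $v$ is the larger of $\|\sum EW_iW_i'\|$ and $\|\sum EW_i'W_i\|$.

Let $V$ be a fixed matrix with $p'$ rows and at most $n^2$ columns, and let $\|V\|_{\mathrm{row}}$ be the largest norm of one of its rows. An observation contributes to $\hat A_s$ at most one nonzero entry, of size $O(P^{1/2}/n)$. Because $F\le L$, its contribution to any given entry has second moment $O(1/n^2)$. For the sum $Z_sV$ we may therefore take $R=CP^{1/2}\|V\|_{\mathrm{row}}/n$, and $v\le C(\|V\|_F^2+p\|V\|^2)/n$. With probability $1-O(n^{-4})$,

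$$\|Z_sV\|\lesssim\left(\frac{\|V\|_F^2+p\|V\|^2}{n}\right)^{1/2}+\frac{P^{1/2}}{n}\|V\|_{\mathrm{row}}.\tag{11}$$

We apply (11) four times. If the columns of $V_0$ are an orthonormal basis for the row space of $A$, it gives $\|Z_sV_0\|\lesssim\vartheta^{1/2}$. Taking $V$ to be each coordinate vector in turn shows that every column of $Z_2$ has norm $\lesssim1$. Taking $V=I$ and using $p\le n$ gives $\|Z_2\|\lesssim((p+p')/n)^{1/2}$. Finally, condition on $Z_2$ and take $V=Z_2'$, for which $\|V\|_F^2\le p\|V\|^2$. This gives

$$\|Z_1Z_2'\|\lesssim\frac{(p(p+p'))^{1/2}+P^{1/2}}{n}\lesssim\vartheta .$$

Let $G=AA'$. For every unit vector $z$,

$$|z'(\hat G-G)z|\le\left(\|Z_1V_0\|+\|Z_2V_0\|\right)\|A'z\|+\|Z_1Z_2'\|\le\tfrac12z'Gz+\bar\vartheta,$$

where $\bar\vartheta\lesssim\vartheta$. Write $\lambda_i$ for the $i$th largest eigenvalue. If $z$ is a unit vector orthogonal to the range of $\Pi$, then

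$$z'Gz\le2\lambda_{2K_0+1}(\hat G)+2\bar\vartheta\le3\lambda_{2K_0+1}(G)+4\bar\vartheta .$$

By the Eckart-Young theorem $\sum_{i>K_0}\lambda_i(G)\le\epsilon^2$, so $K_0\lambda_{2K_0+1}(G)\le\epsilon^2$. The first $K_0$ squared singular values of $(I-\Pi)A$ therefore sum to at most $3\epsilon^2+4K_0\bar\vartheta$. The remaining ones are bounded by those of $A$, and sum to at most $\epsilon^2$. ■

**Proof of Theorem 4.** Work on the event of Lemma 1, and put $b_1=r_n\log n/Q$. On each bin of the $j$th axis, $\Delta_j$ varies by $O(b_1)$. Round its value at the midpoint of each bin to the nearest multiple of $b_1$. This gives a step function $\tilde\Delta_j$ with $\|\tilde\Delta_j-\Delta_j\|_\infty\le Cb_1$ and values in $b_1\{-Q,\dots,Q\}$. The sum $\tilde\Delta=\sum_j\tilde\Delta_j$ takes at most $K_0$ values.

Let $\tilde A$ be the coefficient array of the histogram projection of $g(e-\tilde\Delta(x))$. For $j\ge1$ the matrix $\tilde A^{(j)}$ has at most $2Q+1$ distinct rows, and $\tilde A^{(0)}$ has at most $K_0$ distinct columns. All these matrices thus have rank at most $K_0$.

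By (2) and the Hölder continuity of $g$, the histogram with coefficients $\tilde A$ is within $Cb_1^\beta$ of $F$ in $L^2$ over the grid. It follows that $\|A-\tilde A\|_F\le Cb_1^\beta$, and that $F$ is within $Cb_1^\beta$ of its own histogram projection over the grid.

Let $\Pi=\Pi_0\otimes\cdots\otimes\Pi_d$. Telescoping gives

$$\|\Pi\hat A_3-A\|_F\le\sum_{j=0}^d\|(I-\Pi_j)A^{(j)}\|_F+\|\Pi(\hat A_3-A)\|_F .$$

The projection $\Pi$ is independent of $\hat A_3$ and has rank at most $(2K_0)^{d+1}$. Since $F\le L$, every linear functional of $\hat A_3$ of unit norm has variance $O(1/n)$. So the last term has conditional second moment $O(Q^{d+1}/n)$.

Now apply Lemma 6 with $\epsilon=Cb_1^\beta$, and use (10). Outside an event of probability $O(1/n)$ which does not involve the third group, the conditional expectation of the $L^2$ error of $\check F$ over the grid is $\lesssim(r_n/Q)^\beta$. Truncation to $[0,L]$ can only reduce this error.

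The grid has volume $4\log n$, so the same bound holds in $L^1$. The mass of $F$ outside the grid is $O(n^{-2})$. On the exceptional event the loss is $O(\log n)$. Finally, $\|\check f-f\|$ equals the $L^1$ distance between $\check F$ and $F$. Therefore

$$R_n(\check f)\lesssim(r_n/Q)^\beta\le n^{-\rho_2-\beta\varepsilon},$$

and the logarithmic factor is absorbed by $n^{\beta\varepsilon/2}$. ■
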